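# Sharp Label Complexity for Semi-supervised Active Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are expensive and part of a dataset is already labelled, one wants to know how many more labels are needed. For agnostic least squares in $d$ dimensions, Devvrit, Rajaraman and Awasthi showed that $O(\mathsf R_X/\epsilon)$ queries give a $(1+\epsilon)$-approximation. Their reduced rank $\mathsf R_X$ is a sum of eigenvalues $\mu_j\in(0,1]$. We show that, in expectation,

$$\mathsf C_\epsilon(\mu)=\inf_{0<\theta\le1}\frac1\theta\sum_j\Big(\sqrt{\theta+\mu_j/\epsilon}-\sqrt{1-\mu_j}\Big)_+^2$$

queries suffice. This is at most $(1+1/\epsilon)\mathsf R_X$ and can be smaller by an unbounded factor. For every spectrum, it is optimal, including the leading constant, as the multiplicities grow. We also give a polynomial-time learner that, on every dataset, uses at most $2d+1$ more labels in expectation than the best adaptive learner for that dataset at the same $\epsilon$. Approximating this optimum within a small constant times $d$ is NP-hard. The results cover active ridge and kernel ridge regression.

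## 1 Introduction

A learner that pays for labels often starts with some labelled data, and this data may cover some directions of feature space much better than others. Devvrit, Rajaraman and Awasthi [1] modelled this as *semi-supervised active regression*. The learner sees $X=\begin{bmatrix}X_1\\X_2\end{bmatrix}\in\mathbb R^{(n_1+n_2)\times d}$. The label vector $Y=(Y_1,Y_2)$ is arbitrary. The part $Y_2$ is free, and each entry of $Y_1$ costs one query. The goal is a vector $\widehat\beta$ with

$$\|X\widehat\beta-Y\|^2\le(1+\epsilon)\,\mathsf{OPT},\qquad \mathsf{OPT}=\min_\beta\|X\beta-Y\|^2. \tag{1}$$

Let $\mu_1\ge\dots\ge\mu_r$ be the nonzero eigenvalues of $(X^TX)^{-1}X_1^TX_1$. We call $\mu$ the *reduced spectrum*. The main theorem of [1] achieves (1) with constant probability using $O(\mathsf R_X/\epsilon)$ queries, where $\mathsf R_X=\sum_j\mu_j$. We strengthen it in two ways.

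**A sharp bound in terms of the spectrum.** We achieve (1) in expectation with $\mathsf C_\epsilon(\mu)$ expected queries (Theorem 1(a)). We call $\mathsf C_\epsilon$ the *spectral cost*. It can stay bounded while $\mathsf R_X\to\infty$. For any spectrum repeated $k$ times, some dataset requires a $1-o(1)$ fraction of the spectral cost as $k\to\infty$. This holds even for adaptive learners that only need constant success probability (Theorem 3).

**Additive optimality on every dataset.** Datasets with the same spectrum can differ in difficulty. A second learner comes within essentially $\mathsf R_X+\sum_j\min(1,\mu_j/\epsilon)\le2d$ queries of the optimum for the given $X$ (Theorem 1(b)). The comparison is with all learners, including adaptive, biased and nonlinear ones, and it loses nothing in $\epsilon$. The competitive ratio therefore tends to one whenever the optimum is much larger than $d$. An additive error of order $d$ is the best possible for computing the optimum in polynomial time, unless $\mathrm P=\mathrm{NP}$ (Theorem 4).

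**Techniques.** We divide the permitted error into bias and variance, and then run a randomized Gaussian elimination that spends the variance on removing labels. Unlike the method of [1], this uses no spectral sparsifier. The output is linear in the labels, but it need not be a weighted least squares fit.

Section 2 sets up the problem and Section 3 explains the spectral cost. Section 4 gives the algorithm and proves the upper bounds. Section 5 states the lower bounds, which are proved in Appendix A.

### 1.1 Related Work

Without labelled data, Chen and Price [2] showed that the worst-case query complexity is $\Theta(d/\epsilon)$. Dolbeault and Chkifa [3] obtained leading constant one as $\epsilon\to0$. Dereziński et al. [4] studied minimax designs for unbiased estimators.

With labelled data, [1] proves the upper bound above and matches it on a family of ridge instances. Its conference version also treats a distributional variant, which we do not consider. More recently, Gajjar et al. [5] obtained $\tilde O(d_{\rm eff}/\epsilon)$ queries under convex constraints, where $d_{\rm eff}$ is again a trace. Rhee [6] computed the exact risk of an unbiased volume-sampled ridge estimator on structured designs. Chen, Valiant and Valiant [7] optimize an estimator by convex programming when the sampling distribution is given. To our knowledge, $O(\mathsf R_X/\epsilon)$ is the best published general bound for (1).

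Several of our ideas have precedents. Martingale updates that select a sample appear in the cube method [8] and in list-sequential sampling [9]. The Gram–Schmidt walk design [10] stacks data with an auxiliary matrix to control variance, and Wang and Li [11] sparsify probability vectors under a covariance bound. Our shrinkage is in the spirit of Pinsker [12]. The fact that adaptivity does not help under a Gaussian prior is classical [13]. We also use a perspective relaxation [14] and the leave-one-out resolvent method [15]. Spielman and Zhang [16] proved hardness for a related problem of splitting a tight frame.

## 2 Preliminaries

Throughout, $0<\epsilon<1$ and $n=n_1$. We assume that $X$ has full column rank, since otherwise we can restrict $\beta$ to its row space. For a matrix $M$, we write $M_i$ for its $i$-th column and $\operatorname{supp}M$ for the set of indices of its nonzero columns. Running times count exact real operations, with the SVD as a primitive.

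A learner is **$\epsilon$-accurate** if $\mathbb E\|X\widehat\beta-Y\|^2\le(1+\epsilon)\mathsf{OPT}$ for every $Y$. Its **cost** is the supremum over $Y$ of its expected number of queries. Let $q^*(X,\epsilon)$ be the infimum of the costs of all $\epsilon$-accurate learners. A learner is **non-adaptive** if its query set depends only on $X$, $\epsilon$ and its random coins.

**Ridge and kernel ridge regression.** As observed in [1], these are special cases with $Y_2=0$. Ridge regression has $X_2=\sqrt\lambda I$ and $\mu_j=\sigma_j^2/(\sigma_j^2+\lambda)$, where $\sigma_j$ are the nonzero singular values of $X_1$. For kernel ridge regression, replace $\sigma_j^2$ by the nonzero eigenvalues of the kernel matrix.

Define

$$B=(X^TX)^{-1/2}X_1^T\in\mathbb R^{d\times n},\qquad K=B^TB.$$

Then $0\preceq K\preceq I$, and the nonzero eigenvalues of $K$ are the $\mu_j$. Let $\beta_0$ be the minimum-norm minimizer of $\|X_2\beta-Y_2\|$, and put $y=Y_1-X_1\beta_0$. One query reveals one entry of $y$.

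**Lemma 1.** *If $\widehat\beta=\beta_0+(X^TX)^{-1/2}z$, then*

$$\|X\widehat\beta-Y\|^2=\mathsf{OPT}+\|z-By\|^2,\qquad \mathsf{OPT}=y^T(I-K)y+\|X_2\beta_0-Y_2\|^2.$$

*Proof.* The matrix $U=X(X^TX)^{-1/2}$ has orthonormal columns. Put $\tilde Y=Y-X\beta_0$. The normal equations for $\beta_0$ give $U^T\tilde Y=By$. Hence $\|Uz-\tilde Y\|^2=\|z-By\|^2+\|\tilde Y\|^2-\|By\|^2$. ∎

So the task is to estimate $By$. All our lower bounds take $Y_2=0$ and $y\sim N(0,\Sigma)$ with $\Sigma\succ0$. For $S\subseteq[n]$, let

$$\mathrm{err}_\Sigma(S)=\operatorname{tr}\operatorname{Cov}(By\mid y_S)=\min_{\operatorname{supp}A\subseteq S}\operatorname{tr}\big((B-A)\Sigma(B-A)^T\big).$$

**Lemma 2.** *For every $\Sigma\succ0$,*

$$q^*(X,\epsilon)\ge\min_S\{|S|+\mathrm{err}_\Sigma(S)\}-\epsilon\operatorname{tr}((I-K)\Sigma).$$

*Proof.* Fix the learner's coins. The event that its final query set equals a given $S$ depends only on $y_S$, and on this event the output $z$ is a function of $y_S$. Thus, conditionally on the coins and the transcript, $By-z$ is Gaussian with covariance $\operatorname{Cov}(By\mid y_S)$. For an $\epsilon$-accurate learner it follows that

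$$\mathbb E\,\mathrm{err}_\Sigma(S)\le\mathbb E\|By-z\|^2\le\epsilon\operatorname{tr}((I-K)\Sigma).$$

Add $\mathbb E|S|$ to both sides. ∎

## 3 Motivating the spectral cost $\mathsf C_\epsilon$

The reduced rank charges for every direction. But if $K\preceq\epsilon(I-K)$, Lemma 1 shows that $z=0$ is accurate with no queries, however large $\mathsf R_X$ is. This suggests estimating only a fraction $h_j$ of the $j$-th component of $By$.

We will show that, at a variance level $\theta\epsilon$, doing so costs $h_j^2(1+\mu_j/(\theta\epsilon))$ labels and leaves error $(1-h_j)^2(\mu_j+\theta\epsilon)$ in that direction. The permitted error is $\epsilon(1-\mu_j)$. Put

$$a_j=\mu_j/\epsilon,\qquad b_j=1-\mu_j.$$

The smallest valid fraction and the resulting total cost are

$$h_j=\Big(1-\sqrt{\tfrac{b_j}{\theta+a_j}}\Big)_+,\qquad \phi(\theta)=\sum_jh_j^2\Big(1+\frac{a_j}\theta\Big)=\frac1\theta\sum_j\Big(\sqrt{\theta+a_j}-\sqrt{b_j}\Big)_+^2. \tag{2}$$

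By definition, $\mathsf C_\epsilon(\mu)=\inf_{0<\theta\le1}\phi(\theta)$.

**Lemma 3.** *We have $\mathsf C_\epsilon(\mu)\le(1+1/\epsilon)\mathsf R_X$ and*

$$\frac1{4\epsilon}\sum_{\mu_j\ge4\epsilon}\mu_j\ \le\ \mathsf C_\epsilon(\mu)\ \le\ \frac4\epsilon\sum_{\mu_j>\epsilon/4}\mu_j.$$

*If $\mu_1\le\epsilon/(1+\epsilon)$, then $\mathsf C_\epsilon(\mu)=0$. Otherwise the infimum is positive and attained.*

*Proof.* The inequality $(\sqrt x-\sqrt z)_+^2\le(x-z)_+$ gives $\phi(1)\le(1+1/\epsilon)\mathsf R_X$ and $\phi(1/2)\le\sum_j(4a_j-1)_+$. The lower bound follows from $\phi(\theta)\ge\sum_j(\sqrt{a_j}-1)_+^2$. If $\mu_1\le\epsilon/(1+\epsilon)$, then all $a_j\le b_j$, so $\phi(\theta)=O(\theta)$ as $\theta\to0$. Otherwise $\phi(\theta)\ge(\sqrt{a_1}-\sqrt{b_1})^2/\theta$, and $\phi$ is continuous. ∎

For example, take kernel ridge regression with $\lambda=1$ and kernel eigenvalues $j^{-\alpha}$ for $j\le N$, where $0<\alpha<1$ is fixed. Then $\mathsf R_X/\epsilon=\Theta(N^{1-\alpha}/\epsilon)$, whereas $\mathsf C_\epsilon=O(\epsilon^{-1/\alpha})$ for every $N$.

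## 4 Algorithm

Our learner takes two matrices. The matrix $T\in\mathbb R^{d\times n}$ specifies the mean of the estimate, and $F\in\mathbb R^{n\times n}$ specifies its variance budget.

**Definition 1.** The pair $(T,F)$ is *admissible* if $(B-T)^T(B-T)+F^TF\preceq\epsilon(I-K)$.

> **Algorithm 1 (Regression by elimination).**
> 1. Run Algorithm 2 on an admissible pair $(T,F)$ to obtain $S$ and $A$.
> 2. Query the labels in $S$.
> 3. Return $\widehat\beta=\beta_0+(X^TX)^{-1/2}\sum_{i\in S}A_iy_i$.

**Theorem 1.** *For every $X$ and $0<\epsilon<1$, Algorithm 1 is non-adaptive and $\epsilon$-accurate. The pair $(T,F)$ can be chosen to give either of the following guarantees.*

*(a) The cost is at most $\mathsf C_\epsilon(\mu)$. After computing $\beta_0$, $B$, its SVD and the best $\theta$, the algorithm uses $O(n_1d^2)$ operations.*

*(b) For any $0<\delta\le1$, the cost is at most*

$$q^*(X,\epsilon)+\mathsf R_X+\sum_j\min(1,\mu_j/\epsilon)+\delta\ \le\ q^*(X,\epsilon)+2\operatorname{rank}(X_1)+\delta.$$

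*The number of operations is polynomial in $n_1+n_2$, $d$ and $\log(1/\delta)$.*

To compare with the form of the theorem in [1], apply (a) at accuracy $\epsilon/8$ and use Markov's inequality twice. With probability at least $3/4$, (1) holds and the number of queries is $O\big(\epsilon^{-1}\sum_{\mu_j>\epsilon/32}\mu_j\big)$.

The sampling procedure uses row $i$ of $F$ as a pivot in one attempt to eliminate column $i$.

> **Algorithm 2 (Randomized elimination).** Start with $M=\begin{bmatrix}T\\F\end{bmatrix}$ and $S=\emptyset$. For $i=1,\dots,n$:
> 1. Remove from $M$ the row that began as row $i$ of $F$. Call its current value $w^T$, and let $f=w_i$. Let $u$ be column $i$ of the remaining matrix.
> 2. If $u=0$, set $\xi=0$. Otherwise, with probability $\|u\|^2/(\|u\|^2+f^2)$, add $i$ to $S$ and set $\xi=f/\|u\|^2$. With the remaining probability, set $\xi=-1/f$.
> 3. Update $M\leftarrow M+\xi uw^T$.
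>
> Return $S$ and the remaining $d\times n$ matrix $A=M$.

**Theorem 2.** *For arbitrary $T$ and $F$, Algorithm 2 satisfies $\operatorname{supp}A\subseteq S$ and $\mathbb EA=T$. Moreover, for all $y\in\mathbb R^n$ and $i\in[n]$,*

$$\mathbb E\|(A-T)y\|^2\le\|Fy\|^2, \tag{3}$$

$$\Pr(i\notin S)\,\big(\|T_i\|^2+\|F_i\|^2\big)\ge F_{ii}^2. \tag{4}$$

### 4.1 Algorithm 2 respects the variance budget

*Proof of Theorem 2.* If $i$ is not selected, column $i$ equals $(1+\xi f)u=0$ after step $i$. A zero column stays zero, because every later pivot row has a zero in that position. So $\operatorname{supp}A\subseteq S$.

Condition on the history before a step. If $u\ne0$ and $f\ne0$, then

$$\mathbb E\xi=\frac{f-f}{\|u\|^2+f^2}=0,\qquad \mathbb E\xi^2=\frac{f^2/\|u\|^2+1}{\|u\|^2+f^2}=\frac1{\|u\|^2}.$$

In the other cases $\xi=0$ almost surely. Every row is therefore a martingale until it is removed, and in particular $\mathbb EA=T$.

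Let $M$ be the matrix before the step, and let $M'$ be $M$ without the pivot row. For fixed $y$,

$$\mathbb E\|(M'+\xi uw^T)y\|^2\le\|M'y\|^2+(w^Ty)^2=\|My\|^2.$$

Hence at all times the unconditional expectation satisfies

$$\mathbb E\|My\|^2\le\|Ty\|^2+\|Fy\|^2. \tag{5}$$

At the final time, subtracting $\|Ty\|^2$ gives (3).

Now let $M$ be the matrix just before step $i$, and let $\pi$ be the conditional probability that $i\notin S$. In all cases $f^2\le\pi\|M_i\|^2$. Also $\mathbb Ef=F_{ii}$ by the martingale property. By Cauchy–Schwarz,

$$F_{ii}^2\le\big(\mathbb E[\sqrt\pi\,\|M_i\|]\big)^2\le\mathbb E\pi\cdot\mathbb E\|M_i\|^2.$$

Applying (5) with $y=e_i$ gives (4). ∎

For an admissible pair we obtain

$$\mathbb E\|Ay-By\|^2\le\|(T-B)y\|^2+\|Fy\|^2\le\epsilon\,y^T(I-K)y.$$

By Lemma 1, Algorithm 1 is $\epsilon$-accurate. It remains to choose the pair, which we do without looking at any labels.

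### 4.2 Bounding the number of queries by the spectral cost

*Proof of Theorem 1(a).* If $\mu_1\le\epsilon/(1+\epsilon)$, the pair $T=0$, $F=0$ is admissible and makes no queries.

Otherwise let $\theta$ minimize $\phi$. Write $K=\sum_j\mu_jv_jv_j^T$ with orthonormal $v_j$. With $h_j$ as in (2), set

$$H=\sum_jh_jv_jv_j^T,\qquad c=\sqrt{\theta\epsilon},\qquad T=BH,\qquad F=c(I-H).$$

The left side in Definition 1 is $(I-H)(K+\theta\epsilon I)(I-H)$. Its eigenvalue on $v_j$ is $\epsilon(1-h_j)^2(a_j+\theta)\le\epsilon b_j$. On $\ker K$ it is $\theta\epsilon\le\epsilon$. So the pair is admissible.

By (4) and the AM–GM inequality, $\Pr(i\notin S)+(\|T_i\|^2+\|F_i\|^2)/c^2\ge2F_{ii}/c$. Rearranging,

$$\Pr(i\in S)\le\|T_i\|^2/c^2+\|e_i-F_i/c\|^2=\|T_i\|^2/c^2+\|H_i\|^2.$$

Summing over $i$ gives $\mathbb E|S|\le\sum_jh_j^2(a_j/\theta+1)=\phi(\theta)$. The operation count is in Appendix B. ∎

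### 4.3 Bounding the number of queries by the optimum

For a proposed mean $T$, the budget left for variance is

$$Q_T=\epsilon(I-K)-(B-T)^T(B-T).$$

Call $T$ *feasible* if $Q_T\succeq0$. For feasible $T$, with the convention $0/0=0$, define

$$\mathrm{val}(T)=\sum_{i=1}^n\frac{\|T_i\|^2}{\|T_i\|^2+(Q_T)_{ii}}.$$

**Lemma 4 (Relaxation).** *Some feasible $T$ has $\mathrm{val}(T)\le q^*(X,\epsilon)$.*

*Proof.* Consider the pairs $(m,N)$, with $N$ symmetric, such that $m\ge|\operatorname{supp}A|$ and $N\succeq(B-A)^T(B-A)$ for some $A$. Let $\mathcal K$ be their closed convex hull. We claim that $(q^*,\epsilon(I-K))\in\mathcal K$.

If not, strict separation gives a scalar $\alpha$ and a symmetric $\Sigma$ with

$$\alpha q^*+\epsilon\operatorname{tr}((I-K)\Sigma)<\inf_{(m,N)\in\mathcal K}\{\alpha m+\operatorname{tr}(N\Sigma)\}.$$

Since $\mathcal K$ is upward closed, $\alpha\ge0$ and $\Sigma\succeq0$. Increasing $\alpha$, or adding a positive multiple of $I$ to $\Sigma$, cannot decrease the right side. After a small such perturbation and rescaling, we may assume $\alpha=1$ and $\Sigma\succ0$. The right side is then $\min_S\{|S|+\mathrm{err}_\Sigma(S)\}$, which contradicts Lemma 2.

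So for every $\eta>0$ there is a finitely supported random $A$ with

$$\mathbb E|\operatorname{supp}A|\le q^*+\eta,\qquad \mathbb E(B-A)^T(B-A)\preceq\epsilon(I-K)+\eta I.$$

Put $T=\mathbb EA$ and $p_i=\Pr(A_i\ne0)$. Then $0\preceq\mathbb E(A-T)^T(A-T)\preceq Q_T+\eta I$. By Cauchy–Schwarz,

$$\|T_i\|^2\le p_i\,\mathbb E\|A_i\|^2\le p_i\big(\|T_i\|^2+(Q_T)_{ii}+\eta\big).$$

Since $\|B-T\|_{\rm op}^2\le\epsilon+\eta$, the pairs $(T,p)$ have a limit point as $\eta\to0$. There $T$ is feasible and $\mathrm{val}(T)\le\sum_ip_i\le q^*$. ∎

**Lemma 5 (Rounding).** *From any feasible $T$ one can compute an admissible pair for which*

$$\mathbb E|S|\le\mathrm{val}(T)+\mathsf R_X+\sum_j\min(1,\mu_j/\epsilon).$$

*Proof.* Let $P$ be the orthogonal projection onto the left singular vectors of $B$ with $\mu_j>\epsilon$. Put $T'=PT+(I-P)B$. Then $B-T'=P(B-T)$, so $Q_{T'}\succeq Q_T\succeq0$. With $F=Q_{T'}^{1/2}$, the pair $(T',F)$ is admissible. Define

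$$c_i=(Q_{T'})_{ii}/\epsilon,\qquad x_i=\|T_i\|^2/\epsilon,\qquad z_i=\|(I-P)B_i\|^2/\epsilon.$$

Because $0\preceq Q_{T'}\preceq\epsilon I$, we have $0\le c_i\le1$ and $F\succeq Q_{T'}/\sqrt\epsilon$. Hence $F_{ii}^2\ge\epsilon c_i^2$. Also $\|F_i\|^2=\epsilon c_i$ and $\|T'_i\|^2\le\epsilon(x_i+z_i)$. If $c_i>0$, (4) gives

$$\Pr(i\in S)\le1-\frac{c_i^2}{c_i+x_i+z_i}\le1-\frac{c_i^2}{c_i+x_i}+z_i=(1-c_i)+\frac{c_ix_i}{c_i+x_i}+z_i.$$

The last fraction is at most the $i$-th term of $\mathrm{val}(T)$, since $(Q_T)_{ii}/\epsilon\le c_i\le1$. If $c_i=0$, then $\Pr(i\in S)\le1-c_i$ trivially.

Finally, $\sum_iz_i=\sum_{\mu_j\le\epsilon}\mu_j/\epsilon$. Feasibility gives $\|B-T\|_{\rm op}^2\le\epsilon$, so

$$\sum_i(1-c_i)=\operatorname{tr}K+\|P(B-T)\|_F^2/\epsilon\le\mathsf R_X+\operatorname{rank}P.$$

Summing over $i$ proves the lemma. ∎

*Proof of Theorem 1(b).* By Lemmas 4 and 5, it suffices to minimize $\mathrm{val}$ to within $\delta$. The denominator

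$$\|T_i\|^2+(Q_T)_{ii}=\epsilon(1-K_{ii})-\|B_i\|^2+2\langle B_i,T_i\rangle$$

is affine in $T$. Each term of $\mathrm{val}$ is thus quadratic over linear, and hence convex.

The feasible matrices are exactly $T=B-\sqrt\epsilon\,Z(I-K)^{1/2}$ with $\|Z\|_{\rm op}\le1$. So we must minimize an explicit convex function of $Z$, with values in $[0,n]$, over a convex body lying between the Frobenius balls of radii $1$ and $\sqrt d$. The ellipsoid method [17, Section 2.2] returns a feasible point within $\delta$ of the minimum in $\mathrm{poly}(n,d,\log(1/\delta))$ operations. ∎

## 5 Lower bounds

Let $\mu^{(k)}$ consist of $k$ copies of $\mu$. Note that $\mathsf C_\epsilon(\mu^{(k)})=k\,\mathsf C_\epsilon(\mu)$.

**Theorem 3.** *Fix $\epsilon,\delta\in(0,1)$ and $\mu\in(0,1]^r$ with $\mathsf C_\epsilon(\mu)>0$. For all large $k$ there is a dataset $X$ with reduced spectrum $\mu^{(k)}$ such that, even with $Y_2=0$:*

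*(i) $q^*(X,\epsilon)\ge(1-\delta)\,\mathsf C_\epsilon(\mu^{(k)})$.*

*(ii) For any learner limited to $(1-\delta)\,\mathsf C_\epsilon(\mu^{(k)})$ queries, there is a $Y_1$ on which it achieves (1) with probability at most $\delta$.*

*If all $\mu_j<1$, the dataset can be a ridge or kernel ridge instance with any prescribed $\lambda>0$.*

The dataset is a normalized Gaussian matrix, and the prior on labels comes from the optimality conditions for $\theta$. The posterior error concentrates strongly enough for a union bound over all query sets.

**Theorem 4.** *For every fixed rational $\epsilon\in(0,1)$ there is $c>0$ such that it is NP-hard to distinguish ridge instances with $q^*\le d$ from those with $q^*\ge(1+c)d$.*

The reduction builds $3d$ unit vectors from a graph. They split into three orthonormal bases when the graph is 3-colourable.

The cost of a non-adaptive learner can be estimated by simulation. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time, non-adaptive, $\epsilon$-accurate learner has cost at most $q^*+cd/2$ on every dataset.

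## 6 Conclusion

The spectral cost gives the asymptotically exact worst-case label complexity for every repeated spectrum. On each individual dataset, the optimum can be approached efficiently to within $2d+1$ labels. The sharp constants in our upper bounds concern expected loss and expected query count. Sharp upper bounds at a prescribed failure probability remain open, as does the best constant in the additive term.

## Appendix - A

### Proof of the spectral lower bound (Theorem 3)

Write $\mathsf C=\mathsf C_\epsilon(\mu)>0$. We first choose the parameters of the prior.

**Lemma 6.** *For every $\eta>0$ there are $\theta\in(0,1]$, $\rho>0$ and $s_1,\dots,s_r\ge0$ such that, with $\omega=\rho+\sum_jb_js_j$,*

$$\Lambda(\tau):=\rho\tau+\sum_{j=1}^r\frac{s_j(\tau+a_j/\theta)}{1+s_j\tau}-\frac\omega\theta\ \ge\ \mathsf C-\eta\qquad\text{for all }\tau\ge0.$$

*Proof.* Add a small positive constant to every $b_j$, keeping $a_1>b_1$. This only decreases $\Lambda$. The bound $\phi(\theta)\ge(\sqrt{a_1}-\sqrt{b_1})^2/\theta$ keeps the minimizers of $\phi$ away from zero, so a small enough perturbation leaves $\min\phi\ge\mathsf C-\eta/2$. We work with these positive $b_j$.

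Let $\theta$ minimize $\phi$, and set

$$s_j=\Big(\sqrt{(\theta+a_j)/b_j}-1\Big)_+,\qquad \rho=\phi(\theta)-\sum_jh_j.$$

From (2),

$$h_j=\frac{s_j}{1+s_j},\qquad \theta\phi(\theta)=\sum_j\big[(\theta+a_j)h_j-b_js_j\big],\qquad (\theta\phi)'=\sum_jh_j.$$

The last identity says that $\rho=-\theta\phi'(\theta)$. By minimality, $\rho\ge0$, and $\rho=0$ unless $\theta=1$. Together with the middle identity, this gives

$$\rho=\theta\rho=\sum_j(a_jh_j-b_js_j)=\sum_j\frac{s_j(a_js_j-\theta)}{(1+s_j)^2}. \tag{6}$$

The final equality uses $b_j=(\theta+a_j)/(1+s_j)^2$ when $s_j>0$. By (6), $\Lambda(1)=\rho+\sum_jh_j=\phi(\theta)$. Also by (6), the derivative

$$\Lambda'(\tau)=\rho+\sum_j\frac{s_j(1-a_js_j/\theta)}{(1+s_j\tau)^2}$$

vanishes at $\tau=1$.

Both $a_j$ and $s_j$ are nondecreasing in $\mu_j$. Hence there is $s_*\ge0$ such that $s_j\le s_*$ whenever $a_js_j\le\theta$, and $s_j\ge s_*$ otherwise. The ratio $(1+s_*\tau)/(1+s_j\tau)$ is nondecreasing in $\tau$ in the first case and nonincreasing in the second. So every term of $(1+s_*\tau)^2\Lambda'(\tau)$ is nondecreasing. It follows that $\tau=1$ is a global minimum of $\Lambda$.

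Finally, increase $\rho$ by $\theta\eta/2$ to make it positive. This lowers $\Lambda$ by at most $\eta/2$. ∎

Apply Lemma 6 with $\eta=\delta\mathsf C/3$. Below, asymptotic notation refers to $k\to\infty$ with these parameters fixed.

**The dataset and the prior.** Let $d=kr$ and $n=k^2$. Repeat each of $\mu_j,a_j,s_j$ exactly $k$ times, and put $D=\operatorname{diag}(\mu_j)$ and $\Delta=\operatorname{diag}(s_j)$. Let $G\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and put

$$O=G(G^TG)^{-1/2},\qquad X_1=OD^{1/2},\qquad X_2=(I-D)^{1/2}.$$

Then $X^TX=I$ and $B=D^{1/2}O^T$, so the reduced spectrum is $\mu^{(k)}$. With $\sigma^2=k\rho$, take the labels

$$y=n^{-1/2}(G\zeta+\sigma\zeta'),\qquad \zeta\sim N(0,\Delta),\quad\zeta'\sim N(0,I_n)\ \text{ independent}.$$

For fixed $G$, their covariance is $\Sigma=(G\Delta G^T+\sigma^2I)/n$. Define $f_S=\operatorname{tr}\operatorname{Cov}(D^{1/2}\zeta\mid y_S)$. It is a function of the submatrix $G_S$ of rows in $S$.

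**The mean of $f_S$.** Fix $S$ of size $m\le k(\mathsf C+\omega/\theta)$. Let $g_j$ be the $j$-th column of $G_S$, and put

$$\Gamma=\sigma^2I_m+\sum_{j=1}^ds_jg_jg_j^T,\qquad \Gamma_{-j}=\Gamma-s_jg_jg_j^T,\qquad \tau=\operatorname{tr}\Gamma^{-1},\qquad \tau_j=g_j^T\Gamma_{-j}^{-1}g_j.$$

For empty $S$, take $\tau=\tau_j=0$. The Sherman–Morrison formula gives

$$\operatorname{Var}(\zeta_j\mid y_S)=\frac{s_j}{1+s_j\tau_j},\qquad m=\operatorname{tr}(\Gamma^{-1}\Gamma)=\sigma^2\tau+\sum_{j=1}^d\frac{s_j\tau_j}{1+s_j\tau_j}.$$

Therefore

$$m+\frac{f_S}{\theta\epsilon}=k\rho\tau+\sum_{j=1}^d\frac{s_j(\tau_j+a_j/\theta)}{1+s_j\tau_j}. \tag{7}$$

Given $\Gamma_{-j}$, the variable $\tau_j$ has mean $\operatorname{tr}\Gamma_{-j}^{-1}$ and variance $2\operatorname{tr}\Gamma_{-j}^{-2}\le2m/\sigma^4$. Sherman–Morrison also gives $|\operatorname{tr}\Gamma_{-j}^{-1}-\tau|\le\sigma^{-2}$. Hence $\mathbb E_G|\tau_j-\tau|=O(k^{-1/2})$.

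Each summand in (7) is $O(1)$-Lipschitz in $\tau_j\ge0$. Replacing every $\tau_j$ by $\tau$ turns the right side into $k(\Lambda(\tau)+\omega/\theta)$. By Lemma 6,

$$m+\frac{\mathbb E_Gf_S}{\theta\epsilon}\ge k\Big(\mathsf C-\eta+\frac\omega\theta\Big)-O(\sqrt k). \tag{8}$$

**All query sets at once.** Put $Z=G_S\Delta^{1/2}/\sigma$ and $N=(I+Z^TZ)^{-1}$. Then $f_S=\operatorname{tr}(D\Delta N)$, whose gradient in $Z$ is $-2ZND\Delta N$. Since $\|ZN\|_{\rm op}\le1/2$, this gradient has Frobenius norm at most $s_{\max}\sqrt d$. So $f_S$ is Lipschitz in $G_S$ with constant $s_{\max}^{3/2}\sqrt d/\sigma=O(1)$.

Gaussian concentration for Lipschitz functions [18] gives

$$\Pr\big(f_S<\mathbb E_Gf_S-k^{3/4}\big)\le e^{-\Omega(k^{3/2})}.$$

There are only $e^{O(k\log k)}$ sets of the sizes under consideration. Moreover, $\|G^TG/n-I\|_{\rm op}=O(\sqrt{d/n})=o(1)$ with probability $1-o(1)$ [18]. Fix a $G$ satisfying this bound and $f_S\ge\mathbb E_Gf_S-k^{3/4}$ for all these sets.

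For this $G$,

$$By=D^{1/2}(G^TG/n)^{1/2}\zeta+\sigma n^{-1/2}D^{1/2}O^T\zeta',$$

so $\mathbb E\|By-D^{1/2}\zeta\|^2=o(k)$. The numbers $\sqrt{\mathrm{err}_\Sigma(S)}$ and $\sqrt{f_S}$ are the $L^2$ distances from $By$ and $D^{1/2}\zeta$ to the space of functions of $y_S$. Since $f_S=O(k)$, the triangle inequality gives $\mathrm{err}_\Sigma(S)\ge f_S-o(k)$, uniformly in $S$. With (8), we obtain

$$|S|+\frac{\mathrm{err}_\Sigma(S)}{\theta\epsilon}\ge k\Big(\mathsf C-\eta+\frac\omega\theta\Big)-o(k)\qquad\text{for all }S. \tag{9}$$

Sets larger than $k(\mathsf C+\omega/\theta)$ satisfy (9) trivially. The same estimates give $\|\Sigma\|_{\rm op}=O(1)$ and

$$\operatorname{tr}((I-K)\Sigma)=\mathbb E\|y\|^2-\mathbb E\|By\|^2=\operatorname{tr}\Delta+\sigma^2-\operatorname{tr}(D\Delta)+o(k)=k\omega+o(k). \tag{10}$$

**Part (i).** Apply Lemma 2 to $\Sigma/(\theta\epsilon)$. By (9) and (10), $q^*\ge k(\mathsf C-\eta)-o(k)\ge(1-\delta)k\mathsf C$.

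**Part (ii).** If $|S|\le(1-\delta)k\mathsf C=k(\mathsf C-3\eta)$, then (9) gives $\mathrm{err}_\Sigma(S)\ge\epsilon k(\omega+\theta\eta)$ for large $k$.

Any Gaussian vector $v$, whatever its mean, satisfies $\operatorname{Var}\|v\|^2\le4\|\operatorname{Cov}v\|_{\rm op}\,\mathbb E\|v\|^2$. Apply this and Chebyshev's inequality to $By-z$, conditioned on the coins and transcript as in Lemma 2. Apply them also to $(I-K)^{1/2}y$, using (10). Both covariances have norm $O(1)$. Thus, with probability $1-o(1)$,

$$\|By-z\|^2>\epsilon k(\omega+\theta\eta/2)>\epsilon\,\mathsf{OPT}.$$

Averaging over the prior gives a fixed $Y_1$ on which the success probability is $o(1)$.

**Ridge instances.** If all $\mu_j<1$, multiply $X$ on the right by $\sqrt\lambda(I-D)^{-1/2}$. This invertible change of variables makes $X_2=\sqrt\lambda I$. Kernel ridge regression with the resulting kernel $X_1X_1^T$ is the same problem. ∎

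### Proof of hardness (Theorem 4)

We use the following result [19]. There is $\gamma>0$ such that, for 5-regular graphs $(V,E)$, it is NP-hard to distinguish 3-colourable graphs from those in which every 3-colouring leaves at least $\gamma|E|$ edges monochromatic.

**The instance.** Take one coordinate for each vertex and one for each pair $(e,t)\in E\times\{1,2,3\}$. Thus $d=|V|+3|E|=17|E|/5$. The *blocks* are the singletons $\{(e,t)\}$ and the six-element sets

$$J_{v,t}=\{v\}\cup\{(e,t):e\ni v\}.$$

Every coordinate lies in three blocks, and two distinct blocks share at most one coordinate.

Each singleton contributes its standard basis vector as a row of $X_1$. Each $J_{v,t}$ contributes the six rows of the orthogonal matrix $I_6-\frac13\mathbf 1\mathbf 1^T$, placed on its coordinates. So $X_1$ has $3d$ unit rows and $X_1^TX_1=3I$.

Set $\lambda=3(1-\epsilon)^2/(4\epsilon)$. Every reduced eigenvalue is then $\mu=4\epsilon/(1+\epsilon)^2$. We have $B=\sqrt{\mu/3}\,X_1^T$ and $K=\mu\Pi$, where $\Pi=X_1X_1^T/3$ is a projection of rank $d$.

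**Colourable graphs.** Let $\chi$ be a proper colouring. Take the blocks $J_{v,\chi(v)}$, and for each edge $e$ the singleton $\{(e,t)\}$ whose colour $t$ is missing from its endpoints. These blocks partition the coordinates, so their rows form an orthonormal basis. The three cyclic shifts of $\chi$ partition all rows into three such bases.

Query a uniformly random one of these bases, $S$, and use $z=Ay$ with $A=\sqrt{3\epsilon}\,X_1^TI_S$. Here $I_S$ is the coordinate projection onto $S$. Then $\mathbb EA^TA=\epsilon I$ and $\mathbb EA=\sqrt{\epsilon/3}\,X_1^T$. Since $2\sqrt{\epsilon\mu}=(1+\epsilon)\mu$,

$$\mathbb E(A-B)^T(A-B)=\epsilon I-(2\sqrt{\epsilon\mu}-\mu)\Pi=\epsilon(I-K).$$

By Lemma 1, $q^*\le d$.

**A lower bound for every graph.** Put $\kappa=\frac{1-\epsilon}{2(1+\epsilon)}$ and $\Sigma=u(\Pi+\kappa(I-\Pi))$, with $u>0$ chosen below. Let $X_S$ consist of the rows of $X_1$ in $S$. Let $x_1,\dots,x_d\in[0,3]$ be the eigenvalues of $W=X_S^TX_S$, so that $|S|=\sum_jx_j$. We have

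$$\operatorname{Cov}(By)=u\mu I,\qquad \operatorname{Cov}(By,y_S)=u\sqrt{\mu/3}\,X_S^T,\qquad \operatorname{Cov}(y_S)=u\Big(\kappa I+\frac{1-\kappa}3X_SX_S^T\Big).$$

Gaussian conditioning gives

$$\mathrm{err}_\Sigma(S)=u\mu\sum_jg(x_j),\qquad g(x)=1-\frac{x}{3\kappa+(1-\kappa)x}.$$

Here $g(1)=(1-\epsilon)/2$, and direct substitution gives

$$\epsilon\operatorname{tr}((I-K)\Sigma)=\epsilon ud(1-\mu+2\kappa)=u\mu d\,g(1).$$

On $[0,3]$ we have $g'<0$ and $g''>0$. Choose $u=-1/(\mu g'(1))$. By Taylor's theorem there is $c_\epsilon>0$ with $x+u\mu(g(x)-g(1))\ge1+c_\epsilon(x-1)^2$ on $[0,3]$. Lemma 2 now yields

$$q^*\ge d+c_\epsilon\min_S\|W-I\|_F^2. \tag{11}$$

**Graphs far from colourable.** Fix $S$. Call a vertex $v$ *good* if all rows of $W-I$ indexed by $J_{v,1}\cup J_{v,2}\cup J_{v,3}$ vanish.

Let $v$ be good. The selected rows from $J_{v,t}$ contribute an orthogonal projection to $W$. No other block contributes to its off-diagonal positions, so this projection is diagonal. The six rows have no zero entries on the block, so the projection is either zero or the identity on the block. Since $W_{vv}=1$, it is the identity for exactly one $t$. Give $v$ that colour, and colour the other vertices arbitrarily.

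If both ends of an edge $e$ were good with the same colour $t$, the diagonal entry of $W$ at $(e,t)$ would be at least $2$, a contradiction. So at least $\gamma|E|/5$ vertices are not good. Each coordinate belongs to the blocks of at most two vertices. Hence $W-I$ has at least $\gamma|E|/10=\gamma d/34$ nonzero rows.

The entries of $W-I$ are multiples of $1/9$, so $\|W-I\|_F^2\ge\gamma d/(34\cdot81)$. Substituting in (11) completes the proof. ∎

## Appendix - B

We verify the operation count in Theorem 1(a). Let $V=[v_1,\dots,v_r]$, and let $\ell_i^T$ be its $i$-th row. Initially,

$$M=LW+c\begin{bmatrix}0\\I\end{bmatrix},\qquad L=\begin{bmatrix}BV\\-cV\end{bmatrix},\qquad W=\operatorname{diag}(h)V^T.$$

This form is preserved, with rows deleted from both stacked matrices. Indeed, at step $i$ we have $w^T=c(e_i^T-\ell_i^TW)$ and, after the deletion, $u=LW_i$. So the update of $M$ is the update

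$$W\leftarrow E^{(i)}W+c\xi W_ie_i^T,\qquad E^{(i)}=I-c\xi W_i\ell_i^T.$$

Maintain the $r\times r$ matrices $L^TL$ and $E^{(i-1)}\cdots E^{(1)}$. Each changes by rank one per step. Applying the second to the initial column $i$ of $W$ gives the current $W_i$. From it we obtain $f=c(1-\ell_i^TW_i)$ and $\|u\|^2=W_i^TL^TLW_i$.

Also maintain $t=\sum_{j\in S}W_jy_j$. At step $i$, multiply $t$ by $E^{(i)}$. If $i$ is selected, add $(1+\xi f)W_iy_i$, where $W_i$ is the column before the update. At the end, $Ay=BVt$.

Each step takes $O(r^2)$ operations, so the total is $O(nd^2)$. ∎
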